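# The Price of Polynomial-Time Exploration in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized exploration is attractive because it only has to maximize a linear function over the actions. In linear Markov decision processes (MDPs) of dimension $d$, its known regret bounds grow as $d^{3/2}$, while Feel-Good Thompson Sampling attains the optimal order $d$ if its posterior can be sampled. We determine which exponent is possible in polynomial time when initial states are chosen adaptively. Under the Learning With Errors (LWE) assumption, it is $5/4$. First, every polynomial-time agent can be forced to incur regret $d^{5/4-\eta}H\sqrt K$ in $K$ episodes of length $H$, for any fixed $\eta>0$. This holds even when the agent has the code of an exact polynomial-time routine for greedy actions. Second, we give a randomized algorithm that uses only such a routine and has regret $\widetilde O(d^{5/4}H^2\sqrt K+\mathrm{poly}(d,H))$ in every linear MDP.

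## 1 Introduction

Optimism attains the optimal dependence on the dimension in linear MDPs (Zanette et al., 2020; He et al., 2023). It requires maximizing a nonlinear bonus, which can be NP-hard even when linear maximization is easy (Dani et al., 2008). Thompson sampling needs only linear maximization, but its guarantees lose a factor $\sqrt d$ (Agrawal and Goyal, 2013; Ishfaq et al., 2021, 2024a). Whether computation forces such a loss has been asked since the first analyses of linear Thompson sampling.

Feel-Good Thompson Sampling (FGTS) removes the loss by tilting the posterior toward large values (Zhang, 2022; Dann et al., 2021). Ishfaq et al. (2024b) propose to implement it with Langevin samplers. They bound the regret by $\widetilde O(dH^{3/2}\sqrt T)$, where $T=HK$, plus a term for the sampling error. Their bound on the sampling cost rests on a curvature condition for the squared loss, and that condition does not cover the feel-good term. The underlying question therefore remains:

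> If greedy actions are easy to compute, what regret can be attained in polynomial time?

We answer this question, as a function of $d$ and $K$, for an adaptive adversary that picks the initial states.

### 1.1 Key Contributions

- **A computational–statistical gap in linear MDPs.** Under LWE, no polynomial-time agent has regret $d^{5/4-\eta}\mathrm{poly}(H)\sqrt K$, even with an additive polynomial burn-in (Theorem 4.3). There is no oracle restriction on the agent. In particular, no sampler can give FGTS its ideal guarantee in polynomial time.
- **A matching algorithm for every horizon.** Algorithm 1 has regret $\widetilde O(d^{5/4}H^{3/2}\sqrt T)$ up to a burn-in term (Theorem 4.4). It needs no reachability or conditioning assumption, and the number of actions may be infinite.
- **Polytopes with hidden long vertices.** We construct polytopes that admit exact polynomial-time linear optimization and contain a vector of length $d^{1/2-\eta}$, but in which no efficient algorithm finds a vector longer than $1$ (Proposition 4.2).

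### 1.2 Additional Related Work

Hamidi and Bayati (2020) prove lower bounds for Thompson sampling itself. Kane et al. (2022) prove hardness when only the optimal value functions are linear, a much larger class than linear MDPs. If the actions can be enumerated, He et al. (2023) attain the minimax rate efficiently. For bandits with one fixed action set, Gopalan (2026) attains it with a linear optimization oracle. Our hard instances have implicitly represented action sets that change adaptively.

The closest work is that of T. Jin (2026), who finds the *statistical* rate for bandits with adaptive finite menus, using algorithms that are not polynomial-time. The Gaussian planting in Appendix A.1, with its accounting of posterior precision, appears in his lower bound. Our cuts also resemble his repairs.

To hide a polytope we combine lockable obfuscation (Goyal et al., 2017; Wichs and Zirdelis, 2017) with the codes of Parvaresh and Vardy (2005), decoded as in Guruswami et al. (2009). Obfuscating a decoder is the idea behind the private secure sketches of Wichs and Zirdelis. The new ingredient is a recursion that keeps optimization exact while the hidden length approaches $\sqrt d$.

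The algorithm borrows reference values (Zhang et al., 2020), uncertainty-driven exploration (Wang et al., 2020), maxima over several perturbations (Ishfaq et al., 2021), and reverse replay with predictable weights (Deshpande et al., 2018; Jain et al., 2021).

## 2 Preliminary

**Definition 2.1** (Linear MDP; C. Jin et al., 2020). There is a feature map with $\|\phi(s,a)\|\le1$ such that
$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\vartheta_h\rangle\in[0,1].$$
Writing $\mu_hF=\int F\,d\mu_h$, we have $\|\vartheta_h\|\le\sqrt d$ and $\|\mu_hF\|\le\sqrt d\,\|F\|_\infty$.

Before episode $k$, an adversary who knows the MDP and the past trajectories picks $s_1^k$. The agent runs a policy $\pi^k$, which may be randomized and history dependent, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Definition 2.2** (Greedy step). A greedy step is a call to a fixed deterministic routine that, given a visited state $s$ and $w\in\mathbb R^d$, returns a maximizer of $\langle\phi(s,a),w\rangle$ over $a$, together with its feature.

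### 2.1 Notations

We write $\|v\|_M^2=v^\top Mv$, $n=dH$ and $\iota=\log(2nK)$. A vector $v\in\mathbb R^n$ has blocks $v_h\in\mathbb R^d$, and the same convention applies to block-diagonal matrices. The letter $C$ denotes a universal constant and $\mathsf p$ a fixed polynomial in $d,H,\iota$. Both may change between occurrences. *Negligible* means $d^{-\omega(1)}$. *With high probability* means with probability at least $1-(2nK)^{-4}$. Finally, $\mathcal L(x)=\{1,2,4,\dots\}\cap[1,x]$.

## 3 Algorithm Design

The algorithm first obtains coarse reference values, which turn the MDP into a nearly linear estimation problem. It then plans with random perturbations of an estimate $m_k$. This estimate is corrected by replaying later data against the planning problems of earlier episodes.

For the algorithm and its analysis, divide rewards by $H$, multiply features by $2\sqrt n$, and rescale the parameters accordingly. Values then lie in $[0,1]$, and
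$$\|\vartheta_h\|\le\frac1{2\sqrt H},\qquad\|\mu_hF\|\le\frac{\|F\|_\infty}{2\sqrt H}.$$
Set
$$\gamma=\lceil\sqrt d\rceil+1,\qquad\omega=d\sqrt{\gamma/K},\qquad\beta=C\sqrt\iota,\qquad\varepsilon=(2n\iota)^{-C_0}.$$
Let $\lambda_0$ be the smallest power of two above $C\sqrt{n\iota}$. No polynomial $\mathsf p$ depends on $C_0$, which is chosen last. We assume $K\ge1/\varepsilon$, since otherwise the burn-in term covers the regret.

### 3.1 Reference Values

Let $\phi_{k,h}$ be the feature played at stage $h$ of episode $k$. Define
$$\Gamma_{k,h}=I+\sum_{u<k}\phi_{u,h}\phi_{u,h}^\top,\qquad\widehat\mu_{k,h}F=\Gamma_{k,h}^{-1}\sum_{u<k}\phi_{u,h}F(s^u_{h+1}),$$
and define $\widehat\vartheta_{k,h}$ in the same way from the rewards. The width $\mathrm{wd}_M(s)=\max_a\|M^{-1/2}\phi(s,a)\|_\infty$ and an *$M$-widest action* attaining it are found with $2d$ greedy steps.

A *snapshot* is taken at $k=1$ and whenever $\det\Gamma_k=\prod_h\det\Gamma_{k,h}$ has doubled since the last snapshot. It sets $\zeta_h=\mathsf p_0\,\mathrm{wd}_{\Gamma_{k,h}}$ and computes, backward from zero,
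$$\widehat V_h(s)=\Big[\max_a\langle\phi(s,a),\widehat\vartheta_{k,h}+\widehat\mu_{k,h}\widehat V_{h+1}\rangle\Big],\qquad W_h(s)=\Big[2\zeta_h(s)+\max_a\langle\phi(s,a),\widehat\mu_{k,h}W_{h+1}\rangle\Big].$$
Brackets denote clipping to $[0,1]$. The polynomial $\mathsf p_0$ is fixed in Appendix C.1.

A state becomes *known* at stage $h$ at the first snapshot with $W_h(s)\le\varepsilon/2$. Its reference value is then frozen at $\min\{1,\widehat V_h(s)+\varepsilon/2\}$. Unknown states have reference value $1$. Write $\bar V_h^k$ for the reference values in episode $k$ and $\chi_h^k$ for the indicator of the unknown states. Both vanish at stage $H+1$.

A pair with feature $\phi$ is *clean* at stage $h$ of episode $k$ if
$$\langle\phi,\widehat\mu_{k,h}\chi^k_{h+1}\rangle+\mathsf p_0\|\phi\|_{\Gamma_{k,h}^{-1}}\le1/n_1,$$
where $n_1=\mathsf p\varepsilon^{-3}$ is fixed in Appendix C.2. If the played pair is clean, let $x_{k,h}\in\mathbb R^n$ have $\phi_{k,h}$ in block $h$ and zeros elsewhere, and let $y_{k,h}=r^k_h+\bar V^k_{h+1}(s^k_{h+1})$. Otherwise set both to zero. Let $X_k$ have columns $x_{k,h}$, and put
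$$\Lambda_k=I+\sum_{u<k}X_uX_u^\top\preceq\Gamma_k.$$
A state is *active* if it is known and $\mathrm{wd}_{\Lambda_{k,h}}(s)\le\varepsilon$.

The weight vectors in all backward recursions, and the matrices $M^{-1/2}$ in all widths, are rounded to multiples of $K^{-10}$.

### 3.2 Randomized Planning

Let $G_k=(\Lambda_k+\gamma X_kX_k^\top)^{-1}\Lambda_k$. Split the episodes into at most $\gamma$ consecutive windows of length at most $\lceil K/\gamma\rceil$. At the start of a window put $D_k=\Lambda_k/\gamma$. Within it, use
$$D_{k+1}=G_k^\top(D_k+\gamma X_kX_k^\top)G_k.$$
The perturbation covariance is $\Sigma_k=\gamma(D_k+\Lambda_k/\gamma)^{-1}$. All these matrices are block diagonal. Draw $\lceil C\iota\rceil$ independent vectors $Z_i\sim\mathcal N(0,\Sigma_k)$ and define
$$B_h(\phi)=\max_{i,\ \lambda\in\{0\}\cup\mathcal L(\lambda_0^2)}\big\{\lambda|\langle\phi,Z_{i,h}\rangle|-\lambda^2\omega\big\}.\tag{1}$$

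The routine $\mathsf{Plan}_k(w,B)$ computes, backward from $F_{H+1}=0$,
$$F_h(s)=\mathbf 1\{s\text{ active}\}\Big(\max_a\big\{\langle\phi(s,a),w_h+\widehat\mu_{k,h}F_{h+1}\rangle+B_h(\phi(s,a))\big\}-\bar V^k_h(s)\Big).\tag{2}$$
It returns the value $\bar V_1^k(s_1^k)+F_1(s_1^k)$ and the greedy policy $\pi$. Since $B_h$ is a maximum of few affine functions, (2) needs only greedy steps.

When $B=0$, it also returns a vector $\widehat\psi^\pi$. For each $v$ in a $\Lambda_k$-orthonormal basis of $\mathbb R^n$, it sets $\langle\widehat\psi^\pi,v\rangle=F_1'(s_1^k)$, where $F'_{H+1}=0$ and
$$F'_h(s)=\mathbf 1\{s\text{ active}\}\,\langle\phi(s,\pi_h(s)),v_h+\widehat\mu_{k,h}F'_{h+1}\rangle.\tag{3}$$

### 3.3 Replay Tests

For $t<b$, let $R_{t,b}(m)$ be the result of applying
$$m\leftarrow m+\gamma(\Lambda_u+\gamma X_uX_u^\top)^{-1}X_u(y_u-X_u^\top m)$$
in the reverse order $u=b-1,\dots,t$. This is an affine map of $m$.

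Let $U_t$ be the planned value in episode $t$. The routine $\mathsf{Test}_t(v)$ does the following.

1. If $\sqrt\varepsilon\|v\|_{\Lambda_t}>1$, it rejects with $q=\Lambda_tv$.
2. Otherwise it runs $\mathsf{Plan}_t(m_t\pm\lambda v,0)$ for all $\lambda\in\mathcal L(\lambda_0)$ and both signs. If a value exceeds $U_t+20\lambda^2H\omega$, it rejects with the corresponding $q=\widehat\psi^\pi$.
3. Otherwise it accepts.

A rejection returns the linear form $\ell=\langle q,\cdot\rangle/\langle q,v\rangle$.

**Algorithm 1: Randomized Value Iteration with Replay Tests**

Start with $\mathcal C=\mathbb R^n$. For $k=1,\dots,K$:

1. Take a snapshot if one is due.
2. Let $m$ minimize $\|m\|^2+\sum_{u<k}\|y_u-X_u^\top m\|^2$ over $\mathcal C$.
3. For all $t<b\le k$, run $\mathsf{Test}_t\big((R_{t,b}(m)-m)/(6\beta)\big)$. If a test returns $\ell$, add the constraint $\ell(R_{t,b}(m')-m')\le3\beta$ on $m'$ to $\mathcal C$ and return to step 2.
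4. Set $m_k=m$, draw the bonus (1), and obtain $(U_k,\pi)$ from $\mathsf{Plan}_k(m_k,B)$.
5. Follow $\pi$ at active states and play a $\Lambda_{k,h}$-widest action at other known states. At the first unknown state, say at stage $h$, switch to exploration: draw $h'$ uniformly from $\{h,\dots,H\}$, follow the greedy policy of the current $W$ until $h'$, play the widest action for the snapshot's matrix at $h'$, and then act arbitrarily.

If $\mathcal C$ becomes empty, a returned form is undefined, or an episode needs more than $Cn\iota$ cuts, the algorithm *aborts*. It then freezes $m_k$ and acts arbitrarily at active states, keeping the other rules.

## 4 Theoretical Analysis

### 4.1 Lower Bound for Polynomial-Time Agents

**Assumption 4.1** (Lockable obfuscation). There is a randomized polynomial-time compiler that takes a circuit $f$ with $\kappa$ output bits, a message, and a lock $y\in\{0,1\}^\kappa$, and outputs a program with two properties.

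- Except with probability $\kappa^{-\omega(1)}$, on every input $x$ the program returns the message if $f(x)=y$, and returns $\bot$ otherwise.
- Suppose $f$ and the message have size $\mathrm{poly}(\kappa)$, and $y$ is uniform and independent of them. Then polynomial-size circuits have advantage $\kappa^{-\omega(1)}$ in distinguishing the program from a distribution that depends only on the sizes.

This assumption follows from LWE with subexponential modulus-to-noise ratio, assumed hard for polynomial-size circuits (Goyal et al., 2017; Wichs and Zirdelis, 2017; see Goyal et al., 2020, for perfect correctness).

**Proposition 4.2** (Hidden polytopes). *Under Assumption 4.1, for every $\eta>0$ there is a deterministic polynomial-time algorithm $\mathsf{Opt}$ with the following property. For all large $d$ there are $c\in[d^{-\eta},1]$ and a random pair $(s,g)$, where $s$ is a string of polynomial length and $g\sim\mathcal N(0,I_d)$, such that:*

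*(a) The set $A(s)=\{\mathsf{Opt}(s,w):w\in\mathbb R^d\}$ is finite and lies in the ball of radius $\sqrt d$. For every $w$, $\mathsf{Opt}(s,w)$ maximizes $\langle\cdot,w\rangle$ over $A(s)$.*

*(b) Except with negligible probability, some $z\in\mathrm{conv}\,A(s)$ satisfies $\|z-cg\|\le1$.*

*(c) Given $s$, any polynomial-size circuit has negligible probability of finding $w$ with $\max_{x\in A(s)}\langle x,w\rangle>\|w\|$.*

**Theorem 4.3.** *Under Assumption 4.1, for every $\eta>0$ there is a feature map, computable in polynomial time and with an exact polynomial-time greedy step, for which the following holds. Let $H\ge2$ and $K\ge4d^3$ be polynomially bounded in $d$. For every randomized polynomial-time agent and all large $d$, there are a $d$-dimensional linear MDP with these features and an adaptive adversary such that*
$$\mathbb E[\mathrm{Regret}(K)]\ge d^{5/4-\eta}H\sqrt K.$$

**Remark.** Since $K$ may be an arbitrarily large polynomial, an additive $\mathrm{poly}(d,H)$ term does not evade the bound. A gradient of the feel-good term costs one greedy step. The theorem therefore covers FGTS with polynomially many steps of any Langevin, Metropolis or other efficient sampler.

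**Remark.** Appendix B also shows that the Euclidean radius of a polytope, given the code of an exact linear optimizer, is hard to approximate within $d^{1/2-\eta}$. Brieden et al. (2001) proved a bound of this order in the oracle model.

### 4.2 Regret Bound for Linear MDPs

**Theorem 4.4.** *In every linear MDP and against every adaptive adversary, Algorithm 1 satisfies, in the original reward scale,*
$$\mathbb E[\mathrm{Regret}(K)]\le C\iota^3d^{5/4}H^2\sqrt K+\mathrm{poly}(d,H,\iota).$$
*It uses $\mathrm{poly}(d,H,K)$ greedy steps, Gaussian draws, real arithmetic operations and convex quadratic programs of polynomial size.*

| Algorithm | Leading term of the regret | Optimization required |
|---|---|---|
| LSVI-UCB++ (He et al., 2023) | $dH\sqrt T$ | nonlinear bonus over actions |
| FGTS (Dann et al., 2021) | $dH^2\sqrt T$ | exact posterior sampling |
| LSVI-PHE, LMC-LSVI (Ishfaq et al., 2021, 2024a) | $d^{3/2}H^{3/2}\sqrt T$ | greedy steps |
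| **Theorem 4.4** | $d^{5/4}H^{3/2}\sqrt T$ | greedy steps, convex programs |
| **Theorem 4.3 (lower bound)** | $d^{5/4-\eta}H^{1/2}\sqrt T$ | any polynomial-time computation |

*Table 1: Stated regret bounds for linear MDPs, without logarithmic factors.*

### 4.3 Analysis of the Estimation Error

Put $\theta^k=(\vartheta_h+\mu_h\bar V^k_{h+1})_{h\le H}$ and $\theta=\theta^K$. Then $y_k=X_k^\top\theta^k+\xi_k$, where the $\xi_{k,h}$ are martingale differences in $[-1,1]$.

**Lemma 4.5.** *With high probability, whatever is played at active states:*

*(a) $V_h^*\le\bar V_h^k$ everywhere, and $\bar V_h^k\le V_h^*+\varepsilon$ at known states.*

*(b) At most $\mathsf p\varepsilon^{-6}$ episodes contain an inactive state or an unclean pair.*

*(c) $\|\theta\|\le1$, $\sum_k\|X_k^\top(\theta^k-\theta)\|^2\le1$, and $\|\theta^k-\theta\|_{\Lambda_k}\le2$.*

*(d) At an active state $s$, both $\sup_a\|\phi(s,a)\|_{\Lambda_{k,h}^{-1}}$ and $|\max_a\langle\phi(s,a),\theta_h^k\rangle-\bar V^k_h(s)|$ are at most $\mathsf p\varepsilon$.*

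Fix episode $k$. Let $\varsigma$ be the first stage with an inactive state, or $H+1$ if there is none. For a policy $\pi$ started at $s_1^k$, define
$$\psi^\pi_h=\mathbb E^\pi[\phi_h\mathbf 1\{h<\varsigma\}],\qquad c^\pi=\bar V_1^k(s_1^k)-\mathbb E^\pi\sum_{h<\varsigma}\bar V_h^k(s_h),\qquad J_k(w)=\sup_\pi\{c^\pi+\langle\psi^\pi,w\rangle\}.$$
The function $J_k$ is convex. Telescoping gives
$$c^\pi+\langle\psi^\pi,\theta^k\rangle=\mathbb E^\pi\Big[\sum_{h<\varsigma}r_h+\bar V^k_\varsigma(s_\varsigma)\Big].\tag{4}$$

**Lemma 4.6.** *With high probability, the following holds for all $k$ and all $w$ with $\|w-\theta^k\|_{\Lambda_k}\le2\lambda_0/\sqrt\varepsilon$. If $B$ is zero or the bonus (1), there is $e$ with $\|e\|_{\Lambda_k}\le1/4$ such that $\mathsf{Plan}_k(w,B)$ returns the maximum and a maximizer of*
$$c^\pi+\langle\psi^\pi,w+e\rangle+\mathbb E^\pi\sum_{h<\varsigma}B_h(\phi_h).$$
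*For $B=0$, moreover, $\|\widehat\psi^\pi-\psi^\pi\|_{\Lambda_k^{-1}}\le\frac{\sqrt\varepsilon}4\|\psi^\pi\|_{\Lambda_k^{-1}}$.*

We measure errors by how much optimism they cost. Let $N^0_k$ be the gauge of the symmetric convex set
$$\mathcal B_k=\{v:\ J_k(m_k\pm\lambda v)\le U_k+20\lambda^2H\omega\text{ for all }\lambda\in\mathcal L(\lambda_0)\},$$
and let $N_k=\max\{N_k^0,\sqrt\varepsilon\|\cdot\|_{\Lambda_k}\}$.

**Lemma 4.7.** *With high probability, in every episode with $\|m_k-\theta^k\|_{\Lambda_k}\le\lambda_0$, $N_k$ is a norm and:*

*(a) $N_k\le\|\cdot\|_{\Sigma_k^{-1}}/\sqrt H$.*

*(b) A fresh $Z\sim\mathcal N(0,\Sigma_k)$ has $N_k(Z)\le1$ with probability at least $1/4$.*

*(c) If $\mathsf{Test}_k(v)$ accepts, then $N_k(v)\le2$. Otherwise it returns $\ell$ with $\ell(v)=1$ and $|\ell|\le3N_k$.*

**Proposition 4.8.** *With high probability, Algorithm 1 never aborts, $\|m_k-\theta^k\|_{\Lambda_k}\le\lambda_0$ for all $k$, and*
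$$\sum_{k=1}^KN_k(\theta^k-m_k)^2\le CK\iota^3.$$

**Remark.** The usual confidence ellipsoid and Lemma 4.7(a) would give only $Kd\iota/\gamma$ here. The replay tests save a second factor $\gamma$. This lets us inflate the perturbation variance by $\sqrt d$ instead of $d$.

## 5 Conclusion

Under LWE, the best exponent of $d$ attainable in polynomial time in linear MDPs with easy greedy steps and adaptive initial states is $5/4$. It lies strictly between the statistical optimum and the rate of Thompson sampling.

We have not determined the dependence on the horizon: our bounds differ by a factor $H$. The burn-in of Algorithm 1 is a large polynomial, and we make no practical claims for it. The hard action sets are cryptographic, and the case of polytopes given by explicit inequalities remains open.

## A Proof of Main Results

### A.1 Proof of Theorem 4.3

Notation in this subsection and in Appendix B is independent of Section 3. We may assume $\eta<1/10$. Apply Proposition 4.2 with $\eta/2$. We work in dimension $d+2$, which changes only constants.

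**The MDP.** The states are the strings $s$ of the proposition and two further states $s_+,s_-$. An action is a vector $w$. Put $x=\mathsf{Opt}(s,w)$, with $x=0$ at $s_\pm$, and
$$\phi(s,w)=\tfrac12\big(x/\sqrt d,\ 1,\ \mathbf 1\{s=s_+\}\big).$$
By Proposition 4.2(a), the first $d$ coordinates of a weight vector form a greedy action for it.

The reward is $\mathbf 1\{s=s_+\}$. At stage 1, the next state is $s_+$ with probability $\frac12+\frac{\langle x,\theta\rangle}{2\log d}$ and is $s_-$ otherwise. At later stages $s_+$ stays fixed and every other state moves to $s_-$. For $\|\theta\|\le1/\sqrt d$ this satisfies Definition 2.1. The expected regret is $\frac{H-1}{2\log d}$ times the expectation of
$$\mathcal R=\sum_k\Big(\max_{x\in A(s_1^k)}\langle x,\theta\rangle-\langle x_k,\theta\rangle\Big).$$

**A Gaussian experiment.** Draw $\theta\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=d/K$. Since $K\ge4d^3$, the event $\mathcal E=\{\|\theta\|\le1/\sqrt d\}$ fails with probability at most $e^{-d/2}$.

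In episode $k$, draw $Y_k\sim\mathcal N(\langle x_k,\theta\rangle,1)$, clip it to $\bar Y_k\in[-\log d,\log d]$, and move to $s_+$ with probability $\frac12+\frac{\bar Y_k}{2\log d}$. On $\mathcal E$, this transition probability differs negligibly from that of the MDP. An adversary in the MDP can sample $Y_k$ from its conditional law given the observed transition. Since $0\le\mathcal R\le2K$ on $\mathcal E$, it suffices to bound $\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]$ in the experiment.

**The adversary.** Let $J=\lceil1000\sqrt d/c\rceil$ and $\rho^2=1/(2J)$. Split the episodes into $J$ epochs, each of length at most $2K/J$.

Suppose that at the start of an epoch, the law of $\theta$ given the history is $\mathcal N(m,S)$. The history includes the $Y_k$ and all earlier pairs $(s,g)$. The adversary takes a fresh $g'\sim\mathcal N(0,I)$ and sets
$$g=\rho S^{-1/2}(\theta-m)+\sqrt{1-\rho^2}\,g'.$$
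It draws $s$ from its conditional law given $g$. It offers $s$ until the agent plays some $x_k$ with $\|x_k\|>1$, and offers $s_-$ for the rest of the epoch.

Given the history, $g$ is standard Gaussian and independent of $\theta'=\theta-\rho S^{1/2}g$. Revealing $(s,g)$ changes the covariance of $\theta$ to $(1-\rho^2)S$. Each $Y_k$ then adds $x_kx_k^\top$ to the precision. So the posterior remains Gaussian, with $S\preceq\sigma^2I$.

There is at most one long play per epoch, and $(1-\rho^2)^J\ge1/2$. Hence
$$\operatorname{tr}S^{-1}\le2(d/\sigma^2+K+Jd)\le6K.$$
Jensen's inequality gives
$$\operatorname{tr}S^{1/2}\ge\sigma d/\sqrt6.\tag{5}$$

**Long plays are rare.** Fix an epoch. Condition on the history, the agent's memory and $\theta'$. The mean of $Y_k$ is $\langle x_k,\theta'\rangle+u_k$, where $u_k=\rho\langle S^{1/2}x_k,g\rangle$. Call the epoch *bad* if $\|x_k\|>1$ or $|u_k|>3\rho\sigma/c$ for some $k$ in it.

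First consider a null experiment in which $u_k$ is omitted from the mean. A polynomial-size circuit with input $s$ can simulate this epoch up to negligible error. It has the agent's memory, $\theta'$ and $S^{1/2}$ hard-wired, the last two to $d$ binary places. We may assume $\|\theta'\|\le d$, as this fails with negligible probability.

Suppose the simulated epoch is bad. If $\|x_k\|>1$, then $w=x_k$ is a vector as in Proposition 4.2(c). Otherwise, $\|S^{1/2}x_k\|\le\sigma$ and $c|\langle S^{1/2}x_k,g\rangle|>3\sigma$. Part (b) then gives $|\langle z,S^{1/2}x_k\rangle|>2\sigma$, so a rounding of $\pm S^{1/2}x_k$ is such a vector. The circuit can check these candidates with $\mathsf{Opt}$. A bad epoch therefore has negligible null probability, uniformly in the conditioning.

Next add $u_k$ back, clipped to $\pm3\rho\sigma/c$. The relative entropy between this experiment and the null experiment is at most
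$$\frac12\cdot\frac{2K}J\cdot\frac{9\rho^2\sigma^2}{c^2}=\frac{9d}{2J^2c^2}\le5\cdot10^{-6}.$$
The clipped and true experiments agree until the epoch turns bad. By Pinsker's inequality, a bad epoch has true probability at most $0.002$ for large $d$.

**The regret.** Let $\mathcal G$ be the event that $\mathcal E$ holds, the epoch is not bad, and Proposition 4.2(b) holds for its pair. Then $\mathbb P(\mathcal G^c)\le0.01$. On $\mathcal G$, each episode of the epoch contributes at least $c\langle g,\theta\rangle-2\|\theta\|$ to $\mathcal R$. Off $\mathcal G$, it contributes at least zero.

By (5), $\mathbb E\langle g,\theta\rangle\ge0.4\rho\sigma d$. Since $\mathbb E\|\theta'\|^2\le\sigma^2d$ and $\rho\sqrt d\ge1$,
$$\big(\mathbb E\langle g,\theta\rangle^2\big)^{1/2}\le\sigma\sqrt d+\rho\sigma\sqrt{d^2+2d}\le3\rho\sigma d.$$
Cauchy–Schwarz now gives
$$\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\ge K\big(0.1\,c\rho\sigma d-2\sigma\sqrt d\big)\ge c^{3/2}d^{5/4}\sqrt K/C.$$
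Some fixed $\theta\in\mathcal E$ achieves at least this average. Since $c^{3/2}\ge d^{-3\eta/4}$, the theorem follows. ∎

### A.2 Proof of Theorem 4.4

Work on the events of Section 4.3 and Appendix C.1. Fix $k$, and let $\pi$ and $e$ come from the call in step 4.

Lemma 4.5(a) and (4) give $V_1^*(s_1^k)\le J_k(\theta^k)$. The executed policy agrees with $\pi$ before $\varsigma$, so (4) also gives
$$V_1^{\pi^k}(s_1^k)\ge c^\pi+\langle\psi^\pi,\theta^k\rangle-\mathbb P^\pi(\varsigma\le H).$$

Put $a_k=N_k(\theta^k-m_k)\le\lambda_0$. Take the smallest $\lambda\in\mathcal L(\lambda_0)$ with $\lambda\ge a_k$. Then $(\theta^k-m_k)/\lambda\in\mathcal B_k$, and hence $J_k(\theta^k)\le U_k+20H\omega(1+4a_k^2)$.

Let $v=m_k+e-\theta^k$, so that $\|v\|^2_{\Lambda_k}\le Cn\iota$. By Lemma 4.6, the regret of the episode is at most
$$20H\omega(1+4a_k^2)+\mathbb P^\pi(\varsigma\le H)+\mathbb E^\pi\sum_{h<\varsigma}\big[\langle\phi_h,v_h\rangle+B_h(\phi_h)\big].$$

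At an active state, Lemma 4.5(d) and Lemma C.1(a) show that $\|\phi_h\|_{\Sigma_{k,h}}\le1$ and that the bracket is at most $\mathsf p\varepsilon\le1$. We use this bound for unclean pairs. For clean pairs, the AM–GM inequality and $\|Z_{i,h}\|^2_{\Sigma_{k,h}^{-1}}\le Cd\iota$ bound the bracket by
$$\frac{Cd\iota}\omega\min\{1,\|x_{k,h}\|^2_{\Sigma_k}\}+\frac\omega{d\iota}\|v_h\|^2_{\Lambda_{k,h}}.$$
The second terms sum over $h$ to at most $CH\omega$.

Now sum over $k$ and take expectations, which turns the conditional expectations into realized counts. Proposition 4.8, Lemma 4.5(b) and Lemma C.1(d) bound the result by
$$CH\omega K\iota^3+\frac{Cd\gamma n\iota^2}\omega+\mathsf p\varepsilon^{-6}.$$
Failure events contribute at most $\mathsf p$. Substitute $\omega=d\sqrt{\gamma/K}$ and multiply by $H$ to restore the reward scale.

Each episode has $O(n\iota)$ quadratic programs, each followed by at most $K^2$ tests. All recursions are evaluated only at visited states. This proves the computational claim. ∎

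## B Construction of Hidden Polytopes

We prove Proposition 4.2. The long vertex is built recursively as a sum of shorter hidden vectors selected by a codeword. Any direction in which a vertex beats its summands and all public vertices must reveal that codeword.

Fix a large constant $\nu\ge10$. Constants in this appendix may depend on $\nu$. Let $\kappa=\lceil d^{1/\nu}\rceil+1$ and $L=2\nu\kappa^2$. Take a prime $p\in(d,2d]$ and an irreducible $E\in\mathbb F_p[X]$ of degree $\kappa$. These parameters are public.

### B.1 The Code

Identify $y\in\{0,1\}^\kappa$ with a polynomial of degree less than $\kappa$. Put $y_j=y^{\kappa^j}\bmod E$ and
$$\mathsf c_i(y)=(y_0(i),\dots,y_{\nu-1}(i))\in\mathbb F_p^\nu.$$

**Lemma B.1** (after Guruswami et al., 2009). *Given $\mathcal Y\subseteq\mathbb F_p^\nu$ with $|\mathcal Y|\le d$, one can compute in deterministic polynomial time a list of fewer than $\kappa^\nu$ strings that contains every $y$ with $\mathsf c_i(y)\in\mathcal Y$ for at least $L/2$ values of $i\in\mathbb F_p$.*

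*Proof.* Since $\kappa^\nu>d$, linear algebra gives a nonzero polynomial $Q$ in $\nu$ variables, of degree less than $\kappa$ in each, that vanishes on $\mathcal Y$. The polynomial $Q(y_0(X),\dots,y_{\nu-1}(X))$ has degree less than $\nu\kappa^2=L/2$. For the strings in question it is therefore zero.

Such a $y$ is thus a root, in the field $\mathbb F_p[X]/(E)$, of $Q(Z,Z^\kappa,\dots,Z^{\kappa^{\nu-1}})$. Distinct monomials of $Q$ give distinct powers of $Z$, so this polynomial is nonzero. Its degree is less than $\kappa^\nu$. Its roots can be found deterministically in time $\mathrm{poly}(p,\kappa^\nu)$ (Berlekamp, 1970). ∎

### B.2 The Vertices

Define
$$c_0=\frac1{L\lceil\sqrt d\rceil},\qquad n_j=\Big\lfloor\frac1{c_{j-1}}\Big\rfloor,\qquad c_j=\frac{c_{j-1}\sqrt{n_j}}L\qquad(1\le j\le\nu).$$
Then $c_j\le1/L$ and $4L^2c_j\ge(4L^2c_{j-1})^{1/2}$. Consequently
$$c_j\ge d^{-2^{-j-1}}/(4L^2).$$
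For large $d$ this gives $n_j\le d$. If $\nu$ is large enough, it also gives $c:=c_\nu\ge d^{-\eta}$.

Form a tree with its root at level $\nu$ and its leaves at level $0$. A node $v$ at level $j\ge1$ has a child $(v,i,\alpha)$ for each $i\in[n_j]$ and $\alpha\in\mathbb F_p^\nu$. The tree has polynomial size.

Give each internal node an independent uniform lock $y_v\in\{0,1\}^\kappa$. Give each leaf $u$ an independent $g_u\sim\mathcal N(0,I_d)$, and let $z_u$ be $c_0g_u$ rounded to $d$ binary places. At level $j$, put
$$z_v=\frac1L\sum_{i\le n_j}z_{(v,i,\mathsf c_i(y_v))},\qquad g_v=\frac1{\sqrt{n_j}}\sum_{i\le n_j}g_{(v,i,\mathsf c_i(y_v))}.\tag{6}$$
Given the locks, the $g_v$ at any one level are independent standard Gaussians. Also $\|z_v-c_jg_v\|$ is exponentially small. Let $g$ be the Gaussian vector of the root.

A $d\times d$ standard Gaussian matrix has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$. Take a union bound over all sets of $d$ nodes from one level. Except with negligible probability, at every level $j$:

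- every node has $\|z_v\|\le3c_j\sqrt d$;
- for every $w$ with $\|w\|\le2$, fewer than $d$ nodes have $\langle z_v,w\rangle>Cc_j\sqrt{\log d}$.

Call this event *spread*.

Let $\mathcal V$ consist of the unit vectors that, for some $j\ge0$, have exactly $4^j$ nonzero entries, each $\pm2^{-j}$. Linear optimization over $\mathcal V$ takes one sort. If the optimum for $w$ is $b$, the $i$th largest entry of $w$ in absolute value is at most $2b/\sqrt i$. Hence
$$\max_{x\in\mathcal V}\langle x,w\rangle\ge\frac{\|w\|}{2\sqrt{\log(ed)}}.\tag{7}$$
The polytope is the convex hull of $A^+=\mathcal V\cup\{z_v:v\text{ internal}\}$.

### B.3 Exact Optimization

For each internal $v$, let $f_v$ be the following circuit, with the vectors of all children of $v$ hard-wired. Its input is a vector $\widetilde w$ with $O(\log d)$-bit coordinates and an index $i\le\kappa^\nu$. It selects the $d$ children with the largest inner products with $\widetilde w$ and applies Lemma B.1 to their symbols $\alpha$. It outputs the $i$th string in the list, or zeros if there is none. The circuit does not depend on $y_v$.

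Obfuscate $f_v$ with lock $y_v$, using the list of children's vectors as the message. Let $s$ consist of all these programs. If spread or the correctness of a program fails, replace $s$ by a default string for which $A(s)=\{0\}$. This has negligible probability.

For $w\ne0$, $\mathsf{Opt}(s,w)$ computes $\widetilde w$ within distance $1/d$ of $w/\|w\|$. It runs every program on every $(\widetilde w,i)$. Whenever a program opens, it uses the message to recompute $y_v=f_v(\widetilde w,i)$ and then $z_v$. It returns the best vector for the *exact* $w$ among those recovered and $\mathcal V$. For $w=0$ it returns a fixed element of $\mathcal V$.

We show that the output maximizes $\langle\cdot,w\rangle$ over $A^+$. Take $\|w\|=1$, and suppose the maximum $b$ is attained by $z_v$ at level $j$.

Every child $u$ of $v$ has $\langle z_u,w\rangle\le b$. For internal children this holds because $z_u\in A^+$. For leaves it follows from $\|z_u\|\le3/L$ and (7).

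By spread, every unselected child has $\langle z_u,w\rangle\le Cc_{j-1}\sqrt{\log d}$. Suppose that $N$ of the summands in (6) are selected. Then
$$Lb\le Nb+Cn_jc_{j-1}\sqrt{\log d}\le Nb+C\sqrt{\log d}.$$
By (7), $N\ge L-C\log d\ge L/2$. Lemma B.1 puts $y_v$ in the list, so $z_v$ is recovered.

Thus $A(s)\subseteq A^+$, and the two sets have the same convex hull. This proves (a), and also (b) with $z$ the vector of the root.

### B.4 Security

Replace the programs one at a time, ancestors before descendants, by independent *dummy* programs. A dummy is an obfuscation of a constant circuit and a zero message, padded to the right sizes, with a uniform lock.

The lock $y_v$ enters only the programs of $v$ and its ancestors. When $v$ is reached, its ancestors have been replaced. So $y_v$ is uniform and independent of $f_v$, its message and all other programs. By Assumption 4.1, the replacement is indistinguishable. There are polynomially many replacements and $d\le\kappa^\nu$. Hence $s$ is indistinguishable from a list of dummies.

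Except with negligible probability, no dummy opens on any input. Opening can be checked efficiently, so a polynomial-size circuit has negligible probability of opening a real program. If $\max_{x\in A(s)}\langle x,w\rangle>\|w\|$, the maximizer is outside $\mathcal V$, and $\mathsf{Opt}(s,w)$ opens a program. This proves (c).

The dummies describe $\mathrm{conv}\,\mathcal V$, which has radius $1$. This also proves the remark on approximating the radius. ∎

## C Regret Analysis

### C.1 Useful Lemmas

We use three standard results.

1. **Elliptical potential** (Abbasi-Yadkori et al., 2011). For features of norm at most $2\sqrt n$ and their running ridge matrices $M_k$ in dimension $d$, we have $\sum_k\min\{1,\|\phi_k\|^2_{M_k^{-1}}\}\le Cd\iota$.
2. **Self-normalized bound** (ibid., Theorem 1). For a fixed bounded $F$ and a fixed $h$, with probability $1-\delta$ and for all $k$,
$$\|\widehat\mu_{k,h}F-\mu_hF\|_{\Gamma_{k,h}}\le C\|F\|_\infty\sqrt{d\iota+\log(1/\delta)}.$$
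3. **Talagrand's comparison** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). Suppose $\mathbb Ee^{\langle a,Y\rangle}\le e^{\|a\|^2_\Sigma}$ for all $a$. Let $N\le\|\cdot\|_{\Sigma^{-1}}$ be a norm and $Z\sim\mathcal N(0,\Sigma)$. Then $N(Y)\le C(\mathbb EN(Z)+t)$ with probability at least $1-2e^{-t^2}$.

There are $O(n\iota)$ snapshots. Every regression target in Section 3 is therefore computed from the state by one of a fixed set of procedures with at most $\mathsf p$ parameters. Consider all such targets with parameters of size at most $K^{10}$. The rounded parameters take at most $e^{\mathsf p}$ values. The only unrounded parameters are the $Z_i$, on which the targets depend in a Lipschitz way, so a net of size $e^{\mathsf p}$ covers them.

A union bound gives, with high probability and for all these targets,
$$\|\widehat\mu_{k,h}F-\mu_hF\|_{\Gamma_{k,h}}\le\mathsf p\|F\|_\infty+1/K.\tag{8}$$
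The slack also covers the rounding of weight vectors. In addition, $\|\widehat\vartheta_{k,h}-\vartheta_h\|_{\Gamma_{k,h}}\le1$.

After rounding, widths satisfy $\sup_a\|\phi(s,a)\|_{M^{-1}}\le2\sqrt d\,\mathrm{wd}_M(s)$, and a widest action has $M^{-1}$-norm at least $\mathrm{wd}_M(s)/2$. Choose $\mathsf p_0$ so that, on (8), all prediction errors in Section 3.1 are at most $\mathsf p_0\|\phi\|_{\Gamma_{k,h}^{-1}}/(2\sqrt d)$. At a snapshot they are then at most $\zeta_h(s)$.

We also use the high-probability event that $\|Z_{i,h}\|^2_{\Sigma_{k,h}^{-1}}\le Cd\iota$ for all samples.

The linear part of $R_{t,b}$ is $P_{t,b}=G_tG_{t+1}\cdots G_{b-1}$. Set $P_{t,t}=I$ and $A_u=\gamma(\Lambda_u+\gamma X_uX_u^\top)^{-1}X_u$.

**Lemma C.1.** *The following hold on every trajectory.*

*(a) $\Lambda_k^{-1}\preceq\frac\gamma2\Lambda_k^{-1}\preceq\Sigma_k\preceq\gamma^2\Lambda_k^{-1}$.*

*(b) $\sum_{u=t}^{b-1}P_{t,u}A_uA_u^\top P_{t,u}^\top\preceq2\Sigma_t$.*

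*(c) $\|P_{t,b}v\|_{\Lambda_t}\le\|v\|_{\Lambda_b}$ and $\sum_{t\le b}\|P_{t,b}v\|^2_{\Sigma_t^{-1}}\le3K\gamma^{-2}\|v\|^2_{\Lambda_b}$.*

*(d) $\sum_{k,h}\min\{1,\|x_{k,h}\|^2_{\Sigma_k}\}\le C\gamma n\iota$.*

*Proof.* Put $S_u=\Lambda_u+\gamma X_uX_u^\top$. Direct multiplication gives
$$G_u^\top S_uG_u\preceq\Lambda_u,\qquad G_u\Lambda_u^{-1}G_u^\top+A_uA_u^\top/\gamma=S_u^{-1}\preceq\Lambda_u^{-1}.\tag{9}$$
The first inequality shows inductively that $D_k\preceq\Lambda_k$, which gives (a). The second telescopes, because $\Lambda_{u+1}^{-1}\preceq\Lambda_u^{-1}$. It bounds the sum in (b) by $\gamma\Lambda_t^{-1}\preceq2\Sigma_t$.

For (c), put $v_u=P_{u,b}v$. By (9),
$$\|v_u\|^2_{\Lambda_u}+\gamma\|X_u^\top v_u\|^2\le\|v_{u+1}\|^2_{\Lambda_{u+1}}.$$
This proves the contraction and also $\gamma\sum_{u<b}\|X_u^\top v_u\|^2\le\|v\|^2_{\Lambda_b}$. If $t_0$ starts the window of $t$, unrolling $D_t$ gives
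$$\gamma\|v_t\|^2_{\Sigma_t^{-1}}=\frac{\|v_t\|^2_{\Lambda_t}+\|v_{t_0}\|^2_{\Lambda_{t_0}}}\gamma+\gamma\sum_{u=t_0}^{t-1}\|X_u^\top v_u\|^2.$$
When we sum over $t$, each $u$ occurs at most $K/\gamma$ times. This proves (c).

For (d), use the block structure. Within a window,
$$\sum_h\log\big(1+\gamma\|x_{k,h}\|^2_{D_k^{-1}}\big)=\log\frac{\det D_{k+1}}{\det D_k}-2\log\det G_k.$$
Moreover,
$$-\log\det G_k=\sum_h\log\big(1+\gamma\|x_{k,h}\|^2_{\Lambda_k^{-1}}\big)\le\gamma\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k}.$$
At the end of a window, read $D_{k+1}$ before it is reset. The $D$ terms telescope to at most $Cn\iota$ per window, and the $\Lambda$ terms total at most $C\gamma n\iota$. Conclude with $\Sigma_k\preceq\gamma D_k^{-1}$ and $\min\{1,x\}\le2\log(1+x)$. ∎

### C.2 Proof of Lemma 4.5

At a snapshot satisfying (8), backward induction gives
$$|\widehat V_h-V_h^*|(s)\le\min\Big\{1,\zeta_h(s)+\sup_a\mathbb P_hW_{h+1}(s,a)\Big\}\le W_h(s).$$
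This proves (a). Under the greedy policy of $W$, the same induction gives
$$W_h(s)\le\mathbb E\Big[\sum_{h'\ge h}\min\{1,3\zeta_{h'}(s_{h'})\}\ \Big|\ s_h=s\Big].$$

An unknown state has $W_h(s)>\varepsilon/2$. So each exploration in step 5 reaches $3\zeta_{h'}\ge\varepsilon/(4H)$ at the selected stage with conditional probability at least $\varepsilon/(4H)$. The current $\Gamma_k$ is at most twice the snapshot's matrix. The feature then played thus has $\Gamma_{k,h'}^{-1}$-norm at least $\varepsilon/\mathsf p$.

By the elliptical potential, this happens at most $\mathsf p\varepsilon^{-2}$ times. Freedman's inequality then bounds the number of episodes that visit an unknown state by $\mathsf p\varepsilon^{-3}$. Put $p_{k,h}=\mathbb P_h\chi^k_{h+1}(s^k_h,a^k_h)$. A second application gives, with high probability,
$$\sum_{k,h}p_{k,h}\le n_1=\mathsf p\varepsilon^{-3}.$$
This fixes $n_1$. Neither argument depends on which pairs are declared clean.

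An unclean pair has $p_{k,h}+2\mathsf p_0\|\phi_{k,h}\|_{\Gamma_{k,h}^{-1}}>1/n_1$, so there are at most $\mathsf pn_1^2$ of them. If the first inactive state of an episode is known, the agent plays a feature of $\Lambda_{k,h}^{-1}$-norm at least $\varepsilon/2$. At most $\mathsf p\varepsilon^{-2}$ such pairs are clean. This proves (b).

Clean pairs have $p_{k,h}\le1/n_1$, and hence
$$\sum_{\text{clean}}p_{k,h}^2\le1.\tag{10}$$
For $u\le k$ we have $0\le\bar V_h^k-\bar V_h^K\le\chi_h^k\le\chi_h^u$. Together with (10) and the normalization, this gives (c). It also gives $\|\mu_h\chi^k_{h+1}\|^2_{\Lambda_{k,h}}\le2$.

The first claim in (d) is the definition of an active state. At such a state, every action therefore has $\mathbb P_h\chi_{h+1}^k\le\mathsf p\varepsilon$. Hence $0\le\langle\phi,\theta_h^k\rangle-Q_h^*\le\mathsf p\varepsilon$, and (a) gives the second claim. ∎

### C.3 Proof of Lemma 4.6

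Write the rounded weight vector in (2) as $w_h+\mu_hF_{h+1}+e_h$. Then (2) is exactly the Bellman optimality recursion of the true MDP, stopped at $\varsigma$, with reward
$$\langle\phi,w_h+e_h\rangle+B_h(\phi)-\bar V_h^k(s).$$
It remains to bound $e$.

At active states, $0\le B_h\le\mathsf p\varepsilon$ by Lemma C.1(a). Lemma 4.5(d), (8) and $\Lambda_k\preceq\Gamma_k$ give
$$\|F_h\|_\infty\le\|F_{h+1}\|_\infty+\mathsf p\sqrt\varepsilon+\mathsf p\varepsilon\|e_h\|_{\Lambda_{k,h}},\qquad\|e_h\|_{\Lambda_{k,h}}\le\mathsf p\|F_{h+1}\|_\infty+1/K.$$
Since $(1+\mathsf p\varepsilon)^H\le2$, backward induction gives $\|F_h\|_\infty\le\mathsf p\sqrt\varepsilon$. The same induction keeps the parameters within the range of (8). Thus $\|e\|_{\Lambda_k}\le\mathsf p\sqrt\varepsilon\le1/4$.

Apply this argument to (3), where $\|v\|_{\Lambda_k}=1$. It gives $\langle\widehat\psi^\pi,v\rangle=\langle\psi^\pi,v+e'\rangle$ with $\|e'\|_{\Lambda_k}\le\mathsf p\varepsilon$. Summing squared errors over the basis gives relative error $\sqrt n\,\mathsf p\varepsilon\le\sqrt\varepsilon/4$. ∎

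### C.4 Proof of Lemma 4.7

Drop the index $k$. Let $e$ be the planner's error in step 4, and put
$$b(x)=\max_{\lambda\in\{0\}\cup\mathcal L(\lambda_0^2)}(\lambda x-\lambda^2\omega).$$

**(a)** Before the $Z_i$ are drawn, choose $\pi^\circ$ within $\omega$ of the supremum of
$$\Psi(\pi)=c^\pi+\langle\psi^\pi,m\rangle+\sum_h\big[b(\|\psi_h^\pi\|_{\Sigma_h})-\|\psi_h^\pi\|_{\Sigma_h}\big].$$
With high probability, each $h$ has a sample with $|\langle\psi_h^{\pi^\circ},Z_{i,h}\rangle|\ge\|\psi_h^{\pi^\circ}\|_{\Sigma_h}$. The function $B_h$ is convex and vanishes at zero, and $\|e\|_{\Sigma^{-1}}\le1$. Jensen's inequality and Lemma 4.6 therefore give $U\ge\Psi(\pi^\circ)$.

Let $\|v\|_{\Sigma^{-1}}\le\lambda_0\sqrt H$, and put $t_h=1+\|v_h\|_{\Sigma_h^{-1}}$. Choose $\lambda_h\in\mathcal L(\lambda_0^2)\cap[t_h,2t_h]$. For every $\pi$,
$$\langle\psi_h^\pi,v_h\rangle\le(\lambda_h-1)\|\psi_h^\pi\|_{\Sigma_h}\le b(\|\psi_h^\pi\|_{\Sigma_h})-\|\psi_h^\pi\|_{\Sigma_h}+\lambda_h^2\omega.$$
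Summing over $h$ gives
$$J(m+v)\le U+9\omega\big(H+\|v\|^2_{\Sigma^{-1}}\big).\tag{11}$$
So $\mathcal B$ contains the $\Sigma^{-1}$-ball of radius $\sqrt H$. Also $\sqrt\varepsilon\|v\|_\Lambda\le\gamma\sqrt\varepsilon\|v\|_{\Sigma^{-1}}$, and $\gamma\sqrt\varepsilon\le1/\sqrt H$. This proves (a).

**(b)** By (1) and Lemma 4.6, $J(m+e\pm2\lambda Z_i)\le U+4\lambda^2H\omega$ for $\lambda\in\mathcal L(\lambda_0)$. By (11), $J(m-e)\le U+18H\omega$. Averaging these bounds and using convexity shows that every $Z_i$ lies in $\mathcal B$.

Now $\mathcal B=\{f\le U\}$, where
$$f(v)=\max_{\lambda\in\mathcal L(\lambda_0),\,\pm}\{J(m\pm\lambda v)-20\lambda^2H\omega\}$$
is determined before sampling. With high probability, some $f(Z_i)$ is at least a median of $f(Z)$. So $\mathcal B$ has Gaussian measure at least $1/2$. By Markov's inequality, $\mathbb P(\sqrt\varepsilon\|Z\|_\Lambda>1)\le\varepsilon\gamma^2n\le1/4$. This proves (b).

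**(c)** A rejection in step 1 gives $|\ell|\le\sqrt\varepsilon\|\cdot\|_\Lambda$ by Cauchy–Schwarz. Otherwise Lemma 4.6 applies to every call in step 2, and each value has the form $J(m\pm\lambda v+e')$.

If the test accepts, average each such bound with $J(m-e')\le U+18H\omega$. This gives $v/2\in\mathcal B$, so $N(v)\le2$.

If it rejects with policy $\pi$ and scale $\lambda$, put
$$\Delta=U+20\lambda^2H\omega-c^\pi-\langle\psi^\pi,m\rangle,\qquad\ell_0=\pm\lambda\langle\psi^\pi,\cdot\rangle/\Delta,$$
with the sign of the rejected call. By (11), $\Delta>0$. The definition of $\mathcal B$ gives $|\ell_0|\le N^0\le\|\cdot\|_\Lambda$. The rejection gives $\ell_0(v)>1-|\ell_0(e')|\ge3/4$.

Let $\ell_1$ be $\ell_0$ with $\widehat\psi^\pi$ in place of $\psi^\pi$. By Lemma 4.6, $|\ell_1-\ell_0|\le\frac{\sqrt\varepsilon}4\|\cdot\|_\Lambda$. Hence $|\ell_1|\le\frac54N$ and $\ell_1(v)\ge\frac12$. The returned form is $\ell_1/\ell_1(v)$, which proves (c). ∎

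### C.5 Proof of Proposition 4.8

**Step 1: the true parameter has small replay residuals.** Unrolling the replay gives
$$R_{t,b}(\theta)-\theta=\sum_{u=t}^{b-1}P_{t,u}A_u\xi_u+\sum_{u=t}^{b-1}P_{t,u}A_uX_u^\top(\theta^u-\theta).$$
The second sum has $\Sigma_t^{-1}$-norm at most $\sqrt2$, by Lemmas C.1(b) and 4.5(c).

In the first sum, column $h$ of $P_{t,u}A_u$ is determined before $\xi_{u,h}$ is drawn. This is the purpose of the reverse order. By Lemma C.1(b), the sum satisfies the hypothesis of Talagrand's comparison, conditionally on everything through step 4 of episode $t$.

The norm $N_t$ is determined at that time. If it satisfies Lemma 4.7(a,b), Gaussian concentration gives $\mathbb EN_t(Z)\le C$. Thus, with high probability, for all such $t$ and all $b>t$,
$$N_t(R_{t,b}(\theta)-\theta)\le\beta.\tag{12}$$

**Step 2: a bound on fitting noise.** Put $\varrho_u(m)=X_u^\top(m-\theta^u)$ and
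$$Q_k(m)=\|m\|^2+\sum_{u<k}\|\varrho_u(m)\|^2,\qquad L_k(m)=Q_k(m)-2\sum_{u<k}\langle\xi_u,\varrho_u(m)\rangle.$$
Up to a constant, $L_k$ is the objective in step 2 of the algorithm. For an interval $I=[a,b)$ and either sign, let
$$M_I=\max_m\Big\{\sum_{u\in I}\Big(\pm2\langle\xi_u,\varrho_u(m)\rangle-\tfrac12\|\varrho_u(m)\|^2\Big)-\tfrac12\|m-m_a\|^2_{\Lambda_a}\Big\}.$$

For fixed $m$, the variable
$$\exp\sum_{u\in I}\Big(\pm\tfrac12\langle\xi_u,\varrho_u(m)\rangle-\tfrac18\|\varrho_u(m)\|^2\Big)$$
has conditional mean at most one given the history before $I$. Its average over $m\sim\mathcal N(m_a,4\Lambda_a^{-1})$ is $(\det\Lambda_a/\det\Lambda_b)^{1/2}e^{M_I/4}$. Multiply these averages over a fixed partition and apply Markov's inequality. With high probability,
$$\sum_IM_I\le Cn\iota.\tag{13}$$
We require (13) for both signs, for each single interval $[1,k)$, and for the partitions with endpoints
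$$\mathcal T_j=\{1,K\}\cup\{k\le K:2^j\text{ divides }k\},\qquad0\le j\le j_*=\lceil\log_2K\rceil.$$
Since $m_1=0$, the single intervals give, for every $m$,
$$\tfrac12Q_k(m)-Cn\iota\le L_k(m)\le\tfrac32Q_k(m)+Cn\iota.\tag{14}$$
Also $Q_k(\theta)\le2$ by Lemma 4.5(c).

**Step 3: feasibility and termination.** We use induction on $k$. Suppose the conclusions of Lemma 4.7 hold for all earlier episodes. By (12) and Lemma 4.7(c), $\theta$ satisfies every cut made through episode $k$.

Each minimizer $m$ therefore has $L_k(m)\le L_k(\theta)$. By (14),
$$|L_k(m)|\le Cn\iota,\qquad\|m-\theta\|^2_{\Lambda_k}\le2Q_k(m)+2Q_k(\theta)\le Cn\iota.$$

Suppose a cut from the pair $(t,b)$ moves the minimizer from $m$ to $m'$. It lowers the value of $\ell$ on the residual from $6\beta$ to at most $3\beta$. Hence
$$\beta\le N_t\big((I-P_{t,b})(m'-m)\big)\le2\|m'-m\|_{\Lambda_k}.$$
Optimality of $m$ over the earlier convex set gives $L_k(m')\ge L_k(m)+\|m'-m\|^2_{\Lambda_k}\ge L_k(m)+1$. So the episode has at most $Cn\iota$ cuts, and there is no abort.

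By Lemma 4.5(c) and the choice of $\lambda_0$, we obtain $\|m_k-\theta^k\|_{\Lambda_k}\le\lambda_0$. Lemma 4.7 now applies to episode $k$, completing the induction.

**Step 4: the estimates move little at every time scale.** The feasible sets are nested. For $a<b$, this gives $L_a(m_b)\ge L_a(m_a)+\|m_b-m_a\|^2_{\Lambda_a}$. With the plus sign in $M_I$, it follows that
$$L_b(m_b)-L_a(m_a)\ge\tfrac12\|m_b-m_a\|^2_{\Lambda_a}-M_{[a,b)}.$$
Telescoping and (13) give, for every $j$,
$$\sum_{a<b\text{ consecutive in }\mathcal T_j}\|m_b-m_a\|^2_{\Lambda_a}\le Cn\iota.\tag{15}$$

**Step 5: chaining over time.** Put $\delta_b=\theta-m_b$. For $t<a\le b$,
$$R_{t,a}(m_b)-m_b=R_{t,a}(\theta)-\theta+(I-P_{t,a})\delta_b.$$
The estimate $m_b$ passed the test for $(t,a)$. By (12),
$$N_t\big((I-P_{t,a})\delta_b\big)\le13\beta,$$
and this is trivial when $a=t$. We apply it twice in the identity
$$P_{t,a}\delta_a-P_{t,b}\delta_b=P_{t,a}(m_b-m_a)+(I-P_{t,b})\delta_b-(I-P_{t,a})\delta_b.$$

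For $t\ge2$, let $b_j=b_j(t)$ be the first point of $\mathcal T_j$ that is at least $t$. Then $b_0=t$ and $b_{j_*}=K$. Moreover, $b_{j+1}$ is either $b_j$ or its successor in $\mathcal T_j$. Telescoping the identity gives
$$N_t(\delta_t)\le26\beta j_*+\sum_{j<j_*}N_t\big(P_{t,b_j}(m_{b_{j+1}}-m_{b_j})\big)+N_t(P_{t,K}\delta_K).$$

Fix $j$ and group the episodes $t$ by $b_j(t)$. Lemma 4.7(a), Lemma C.1(c) and (15) give
$$\sum_{t\ge2}N_t\big(P_{t,b_j}(m_{b_{j+1}}-m_{b_j})\big)^2\le\frac{3K}{\gamma^2H}\cdot Cn\iota\le CK\iota,$$
because $\gamma^2\ge d$. The terminal terms obey the same bound, since $\|\delta_K\|^2_{\Lambda_K}\le Cn\iota$.

Minkowski's inequality now yields $\sum_{t\ge2}N_t(\delta_t)^2\le CK\iota^3$. Finally, $N_1(\delta_1)\le1$, and $N_t(\theta^t-\theta)\le2$ by Lemma 4.5(c). The proposition follows. ∎
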